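# Kernel energy-based models as mixtures of spherical Boltzmann machines: a solvable theory below quadratic sample size

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical Boltzmann machine (SBM) is solvable because its energy is quadratic. Its relation to nonlinear energy-based models has been derived only to first order around the uniform law. We prove a non-perturbative relation for energies generated by a dot-product kernel on the sphere, the function class of infinitely wide networks in the lazy regime.

Take a smooth kernel and **any** $K$ training points in dimension $N$, with $K\ln K=o(N^2)$. Exact likelihood training, with weight decay or for a bounded time, gives a model within Kullback–Leibler divergence $o(N)$ of a mixture of $e^{o(N)}$ SBMs with fields. A Gaussian variational formula gives its log-partition function up to $o(N)$. This formula holds for every energy of kernel norm $o(N)$, and can fail at norms of order $N$.

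For centered i.i.d. data with concentrated quadratic forms and a well-conditioned limiting covariance spectrum, we then solve the equilibrium and the training dynamics for $N\lesssim K\ll N^2$. Under a positivity condition on the kernel, an explicit criterion separates two phases. In one, the trained model is equivalent to a single trained SBM. In the other, a positive fraction of its samples overlap macroscopically with individual training points.

## 1 Introduction

Tulinski, Cocco, Monasson and Fernandez-de-Cossio-Diaz [1] proposed the SBM as a solvable representative of energy-based models (EBMs). Their experiments found its qualitative behavior in other architectures. Their Appendix F explains this in part: a general spherical EBM and an SBM share their quadratic observables to first order in the strength of the energy. As they note, that argument controls neither the full distribution nor finite coupling. We ask whether a trained nonlinear EBM is in fact made of SBMs.

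**Contributions.** We answer this for kernel EBMs at zero learning temperature.

- For smooth kernels, every energy of norm $o(N)$ reduces to a subexponential mixture of SBMs with fields (Theorem 1). This covers training on arbitrary data with $K\ln K=o(N^2)$ (Corollary 2).
- For data satisfying assumption (H) below, we obtain closed limits for the trained parameters, their trajectory, and the training and test losses (Theorem 3). These data have extensive rank and need not be Gaussian or isotropic.
- In that setting, for kernels with positive terms of degrees four and six, we determine exactly when the trained SBM alone describes the model (Theorem 4).

**Related works.** The SBM is analyzed by statistical-physics methods in [1, 2], mainly for effectively low-dimensional data. Reference [2] also discusses its maximum-a-posteriori solution in proportional regimes.

Theorem 1 is a second-order counterpart of mean-field theory, which approximates Gibbs measures by mixtures of product measures or linear tilts [4–6]. In our normalization, the Frobenius-norm bound of Jain, Koehler and Risteski [7] on the hypercube requires norm $o(\sqrt N)$. On the sphere, quadratic tilts reach $o(N)$. Simplifying a measure by a cheap reweighting is an idea found in [8], and log-determinants of covariances appear in Eldan's decompositions [9]. Here a log-determinant penalty is used to force Gaussian-size fluctuations of all quadratic forms.

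The separation between low and high degrees of a kernel is classical in regression [10, 11]. It has recently been used for diffusion models [12, 13]. Those losses are quadratic in the parameters and have no partition function. For wide EBMs, generalization bounds appear in [14, 15], and long-time memorization in [14]. The high-degree energies in our solution are filtered versions of dense associative memories [16].

## 2 Kernel energy-based models: Reduction to SBMs

Let $\mu$ be the uniform law on the unit sphere $\mathbb S\subset\mathbb R^N$. Fix a kernel, independent of $N$,
$$\xi(t)=\sum_{p\ge1}\xi_pt^p,\qquad \xi_p\ge0,\qquad \xi(1)<\infty .$$
Up to an irrelevant constant, tangent kernels of fully connected networks have this form [3]. We call $\xi$ *smooth* if $\sum_p p^6\xi_p<\infty$.

The parameter $\theta=(\theta_p)$ has one symmetric $p$-tensor for each $p$ with $\xi_p>0$, and carries the Euclidean norm. For $|y|\le1$ set
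$$\phi(y)=(\sqrt{\xi_p}\,y^{\otimes p})_p,\qquad f_\theta(y)=\langle\theta,\phi(y)\rangle .$$
The model and its free energy are
$$P_\theta(dy)=e^{Nf_\theta(y)-N\Psi_N(\theta)}\mu(dy),\qquad \Psi_N(\theta)=\frac1N\ln\int e^{Nf_\theta}d\mu .$$
An *SBM with field* has density proportional to $\exp N(\frac12y^\top Wy+h\cdot y)$.

Given $x_1,\dots,x_K\in\mathbb S$ and $\gamma\ge0$, put $\|\theta\|_K^2=\|\theta\|^2/K$ and
$$L_N(\theta)=\Psi_N(\theta)-\frac1K\sum_kf_\theta(x_k),\qquad R_N(\theta)=L_N(\theta)+\frac\gamma2\|\theta\|_K^2 .$$
Training is the gradient flow of $R_N$ in the metric $\|\cdot\|_K$:
$$\dot\theta=\sum_k\phi(x_k)-K\,\mathbb E_{P_\theta}\phi-\gamma\theta,\qquad\theta(0)=0.\tag{1}$$
For $\gamma>0$, let $\hat\theta$ be the minimizer of $R_N$. The choice $\xi(t)=t^2/2$, with $W=\sqrt2\,\theta_2$, gives the SBM of [1] at zero learning temperature with an equilibrated negative phase, up to a factor two in time.

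### 2.1 Arbitrary energies

For $V\succ0$ and $|m|^2+\frac1N\operatorname{tr}V=1$, define
$$\mathcal F_\theta(m,V)=f_\theta(m)+\frac1{2N}\operatorname{tr}\big(V\nabla^2f_\theta(m)\big)+\frac1{2N}\ln\det V .$$
Let $\Psi^{\rm G}_\varepsilon(\theta)$ be the supremum of $\mathcal F_\theta$ over such pairs with $\|V\|_{\rm op}\le1/\varepsilon$.

**Theorem 1 (reduction).** *Let $\xi$ be smooth. There are $C,c>0$, depending only on $\xi$, with the following properties. In (a) and (b), assume $N\ge4$, $N^{-1/2}\le\varepsilon\le1$ and $\|\theta\|\le\varepsilon^2N$.*

*(a) $|\Psi_N(\theta)-\Psi^{\rm G}_\varepsilon(\theta)|\le C\varepsilon$.*

*(b) There are disjoint sets $A_1,\dots,A_M$ and SBMs with fields $B_1,\dots,B_M$, where $M\le e^{C\varepsilon N}$, such that*
$$P_\theta\Big(\bigcup_iA_i\Big)\ge1-e^{-\varepsilon N},\qquad\Big|\ln\frac{dP_\theta}{dB_i}\Big|\le C\varepsilon N\ \text{ on }A_i .$$
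*The equal-weight mixture $\bar B$ of $\mu,B_1,\dots,B_M$ satisfies $D_{\rm KL}(P_\theta\|\bar B)\le C\varepsilon N$.*

*(c) Suppose $\xi_3>0$. For every small $\delta>0$ and all large $N$ divisible by three, some $\theta$ with $\|\theta\|\le C\delta N$ has $\sup\mathcal F_\theta=0$ and $\Psi_N(\theta)\ge c\delta^2$.*

No convexity of the energy is assumed, and the energy per coordinate may diverge with $N$. Part (c) shows that the range $\|\theta\|=o(N)$ is optimal for the formula in (a).

### 2.2 Arbitrary training data

**Corollary 2.** *Let $\xi$ be smooth. Fix $\gamma\ge0$, a time $t_0$ and an inverse sampling temperature $\beta>0$. Take any data with $K\ln K=o(N^2)$. Let $\theta=\theta(t)$ with $t\le t_0$; if $\gamma>0$, any $t$ is allowed, as is $\theta=\hat\theta$. For large $N$, Theorem 1(a,b) applies to $\beta\theta$ with*
$$\varepsilon=C_0\big(K\ln(2K)/N^2\big)^{1/4}\to0,$$
*where $C_0$ does not depend on the data.*

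*If $\gamma>0$ and $\tilde\theta$ minimizes $R_N$ with $\Psi_N$ replaced by $\Psi^{\rm G}_\varepsilon$, then $D_{\rm KL}(P_{\hat\theta}\|P_{\tilde\theta})\le C\varepsilon N$.*

The data may be clustered, lie on a manifold, or be chosen adversarially. Proofs are in Appendix A.

## 3 Equilibrium and training dynamics

We now solve the training problem for a broad class of teachers. Smoothness of $\xi$ is no longer needed.

**Assumption (H).**

- The kernel has $\xi_2>0$, normalized to $\xi_2=\frac12$.
- $K/N\to\alpha\in(0,\infty]$ and $K=o(N^2)$.
- The $x_k\in\mathbb S$ are i.i.d. and centered.
- The spectral distribution of $\Sigma=N\,\mathbb Exx^\top$ converges to a law with compact support in $(0,\infty)$. The largest distance from an eigenvalue to that support tends to zero.
- For a fixed $c>0$, all symmetric $B$ and all $s>0$,
$$\mathbb P\big(|Nx^\top Bx-\operatorname{tr}B\Sigma|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|B\|_F^2},\frac s{\|B\|_{\rm op}}\Big\}\Big).\tag{2}$$

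The Hanson–Wright inequality (2) follows from convex concentration [17]. It holds, for example, for uniform binary data and under a log-Sobolev inequality with constant $O(1/N)$.

Let $S=\frac NK\sum_kx_kx_k^\top$. Put $T=S$ if $\alpha<\infty$ and $T=\Sigma$ if $\alpha=\infty$. Let $\rho$ be the limiting spectral law of $T$. For finite $\alpha$ this is the generalized Marchenko–Pastur law [18]. In both cases $\int\lambda\,d\rho=1$.

**Order parameters.** Let $\mathcal A$ consist of the functions in $L^2(\rho)$ that vanish at $\lambda=0$. Let $\mathcal G$ be the Hilbert sum of its symmetric tensor powers of degrees $p\ge3$ with $\xi_p>0$. For $\|a\|\le1$ and $g\in\mathcal G$ write
$$\varphi(a)=(\sqrt{\xi_p}\,a^{\otimes p})_{p\ge3},\qquad g(a)=\langle g,\varphi(a)\rangle .$$

A *state* is a tuple $(v;a_1,\dots,a_j)$ with $j\ge0$, $v>0$ and $a_i\in\mathcal A$. We require that $v$, $1/v$ and the $a_i$ be bounded, and that
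$$\int\bar v\,d\rho=1,\qquad\text{where }\bar v=v+\sum_ia_i^2 .$$
A state represents a sum of $j$ spectrally filtered training points, plus Gaussian noise of covariance $v(T)/N$. For $w\in L^2(\rho)$ and $g\in\mathcal G$, define the convex functionals
$$\Psi(w,g)=\sup_{\rm states}\Big\{\frac12\int(\ln v+w\bar v)\,d\rho+\sum_ig(a_i)\Big\},\tag{3}$$
$$L(w,g)=\Psi(w,g)-\frac12\int\lambda w\,d\rho-g(\sqrt\lambda).$$
Give $u=(w,g)$ the squared norm $\|u\|^2=\frac1{2\alpha}\int w^2d\rho+\|g\|^2$. When $\alpha=\infty$, identify $u$ with $g$ and set $L(g)=\inf_wL(w,g)$.

**Meaning of convergence.** Functions of $\lambda$ are taken on a fixed compact interval $[0,\lambda_+]$ containing the spectra. A *filter* is a function $a=\sqrt\lambda\,h_a$ with $h_a$ bounded and $\rho$-a.e. continuous. Write $x_k[a]=h_a(T)x_k$, so that $x_k[\sqrt\lambda]=x_k$.

Call $(w,g)$ *elementary* if $w$ is bounded and $\rho$-a.e. continuous, and $g$ is a finite linear combination of tensor powers of filters. Define $J_N(w,g)$ by
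$$\theta_1=0,\qquad\theta_2=w(T)/\sqrt2,\qquad a^{\otimes p}\mapsto\sum_kx_k[a]^{\otimes p}.$$
We write $\theta_N\to u$ if $\|\theta_N-J_Nu'\|_K\to\|u-u'\|$ for every elementary $u'$.

**Theorem 3 (solution).** *Under (H), the following limits hold in probability.*

*(a) If $\gamma>0$, then $\hat\theta\to\hat u$, the unique minimizer of $L(u)+\frac\gamma2\|u\|^2$. Write $\hat g$ for its $\mathcal G$-component. For every $p\ge3$ with $\xi_p>0$,*
$$\sum_k\mathbb E_{y\sim P_{\hat\theta}}(y\cdot x_k)^p\to M_p:=1-\gamma\,\xi_p^{-1/2}\big\langle\hat g_p,(\sqrt\lambda)^{\otimes p}\big\rangle.\tag{4}$$

*(b) If $\gamma\ge0$ and $t>0$, then $\theta(t)\to u(t)$, where $\dot u\in-\partial L(u)-\gamma u$ and $u(0)=0$.*

*(c) In both cases, with $u$ the corresponding limit, the training loss $L_N(\theta)$ converges to $L(u)$. The test loss $\Psi_N(\theta)-\mathbb E_xf_\theta(x)$ converges to*
$$L(u)+g(\sqrt\lambda)+\frac12\int w\,(\lambda-\sigma)\,d\rho.\tag{5}$$
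*Here $\sigma$ is the Ledoit–Péché function [19], characterized in (B1). The last term is omitted when $\alpha=\infty$.*

The limit depends on the data law only through its covariance spectrum. The proof is in Appendix B.

## 4 Generative metrics and phase diagram

Fix $\gamma>0$, and let $P_{\rm SBM}$ be the SBM trained on the same data with the same $\gamma$. Let $v_0(\lambda)>0$ solve
$$\lambda=v_0+\frac\gamma\alpha\Big(\ell-\frac1{v_0}\Big),\qquad\int v_0\,d\rho=1.\tag{6}$$
The second equation determines the constant $\ell$. For $\alpha=\infty$, take $v_0=\lambda$ and $\ell=0$. Define
$$I(q)=\frac12\sup_{\kappa\ge0}\Big\{\int\ln(1+\kappa v_0)\,d\rho-\kappa+q^2\Big(\int\frac{\lambda v_0}{1+\kappa v_0}\,d\rho\Big)^{-1}\Big\},\tag{7}$$
$$\zeta(q)=\sum_{p\ge3}\xi_pq^p,\qquad b_c=\inf_{0<q<1}\frac{I(q)}{\zeta(q)} .$$
In (3), $I(q)$ is the cost, for the trained SBM, of overlap $q$ with a training point. For white data and $\alpha=\infty$ it equals $-\frac12\ln(1-q^2)$.

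**Theorem 4 (when one SBM suffices).** *Assume (H) and $\xi_4,\xi_6>0$. All limits are in probability.*

*(a) If $\gamma b_c\ge1$, then $\frac1ND_{\rm KL}(P_{\hat\theta}\|P_{\rm SBM})\to0$. The two models have the same limiting test loss, while the limiting training loss of $P_{\hat\theta}$ is smaller by $\zeta(1)/\gamma$. For $y\sim P_{\hat\theta}$, $\max_k|y\cdot x_k|\to0$.*

*(b) If $\gamma b_c<1$, there is $c>0$ such that, with probability tending to one,*
$$D_{\rm KL}(P_{\hat\theta}\|P_{\rm SBM})\ge cN,\qquad P_{\hat\theta}\Big(\max_k|y\cdot x_k|\ge c\Big)\ge c .$$

*Case (a) holds for all large $\gamma$, and case (b) for all small $\gamma$.*

In phase (a), the nonlinear terms lower the average energy of the training points by an extensive amount, but the resulting wells have too little entropy to be sampled. The equivalence therefore holds far outside the perturbative regime. The proof is in Appendix C.

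## 5 Conclusion, limitations, and broader impact

For smooth kernels and $K\ln K=o(N^2)$, SBMs with fields are the components of a likelihood-trained kernel EBM, whatever the data. Under (H), training reduces to the convex functional (3).

**Limitations.** We do not treat finite width, feature learning, positive learning temperature, persistent-chain dynamics, or $K\gtrsim N^2$. Equivalence is measured at the scale $o(N)$. The maximization defining $\Psi^{\rm G}_\varepsilon$ is not concave in general, so Corollary 2 does not give an efficient algorithm.

**Broader impact.** Theorem 4 identifies a regime in which generated samples reveal information about individual training points.

## Appendix A. Reduction to SBMs

### A.1 Regular measures

Let $Y=m+Z$, where $Z$ is centered with covariance $\Gamma$, and $\mathbb E|Y|^2=1$. Call $Y$, or its law, *$\tau$-regular* if
$$\Gamma\preceq\tau\,{\rm Id},\qquad\operatorname{Var}(Z^\top BZ)\le4\tau^2\|B\|_F^2\quad\text{for all }B.$$
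A Gaussian vector with $\Gamma\preceq\tau\,{\rm Id}$ is $\tau$-regular.

For any random vectors $X$ and $F$, applying Cauchy–Schwarz to each coordinate of $F$ gives
$$\|\mathbb E\,X\otimes F\|^2\le\|\mathbb EXX^\top\|_{\rm op}\,\mathbb E|F|^2.\tag{A1}$$
Split $Z\otimes Z=(Z\otimes Z-\Gamma)+\Gamma$, and use $\mathbb E|Z|^2\le1$ and $\|\Gamma\|_F^2\le\tau$. For $\tau$-regular $Y$ and $|F|\le1$, (A1) yields
$$\|\mathbb E\,Z^{\otimes3}\otimes F\|\le2\tau+\sqrt\tau\sqrt\tau=3\tau.\tag{A2}$$

The key step is that every measure can be made regular at a small cost in entropy.

**Lemma A1.** *For every probability measure $P$ on $\mathbb S$ and every $\tau>0$, there is a $\tau$-regular $Q$ with $D_{\rm KL}(Q\|P)\le3/(2\tau)$.*

*Proof.* For $Q$ with mean $m$ and covariance $\Gamma$, let
$$U(Q)=\frac{|m|^2}{2\tau}-\ln\det({\rm Id}+\Gamma/\tau)\in\Big[-\frac1\tau,\frac1{2\tau}\Big].$$
By weak compactness and lower semicontinuity, $D_{\rm KL}(Q\|P)-U(Q)$ has a minimizer $Q$. Comparison with $P$ gives the entropy bound.

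Perturb $Q$ to $(1+s\chi)Q$, with $\chi$ bounded and centered. Put $m'=\mathbb E_Q[\chi Z]$ and $\Gamma'=\mathbb E_Q[\chi ZZ^\top]$. The mean becomes $m+sm'$ and the covariance becomes $\Gamma+s\Gamma'-s^2m'm'^\top$. With $G=(\tau\,{\rm Id}+\Gamma)^{-1}$, the second-order condition at $s=0$ is
$$\mathbb E_Q\chi^2\ge|m'|^2/\tau+\operatorname{tr}(G\Gamma'G\Gamma')+2m'^\top Gm'.$$
Taking $\chi=e\cdot Z$ for an eigenvector $e$ of $\Gamma$ shows that $\Gamma\preceq\tau\,{\rm Id}$. Hence $G\succeq{\rm Id}/(2\tau)$, and so $\|\Gamma'\|_F^2\le4\tau^2\,\mathbb E_Q\chi^2$.

Now take $\chi=Z^\top BZ-\operatorname{tr}B\Gamma$. Then
$$\mathbb E_Q\chi^2=\langle B,\Gamma'\rangle\le2\tau\|B\|_F(\mathbb E_Q\chi^2)^{1/2},$$
which is the second regularity condition. ∎

### A.2 Energy and entropy of regular measures

**Lemma A2.** *Let $Y$ be $\tau$-regular with $\tau\le1$ and $|m|<1$. Suppose that $Y$ is either supported on $\mathbb S$ or nondegenerate Gaussian, and put $y=Y/|Y|$. Then*
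$$\Big|\mathbb Ef_\theta(y)-f_\theta(m)-\tfrac12\operatorname{tr}\Gamma\nabla^2f_\theta(m)\Big|\le C\tau\|\theta\|\Big(\sum_p\xi_p\min\{p,(1-|m|)^{-1}\}^6\Big)^{1/2}.$$

*Proof.* Put $z=y-m$. We first show that, for $|F|\le1$,
$$|\mathbb Ez|+\|\mathbb Ez^{\otimes2}-\Gamma\|+\|\mathbb Ez^{\otimes3}\otimes F\|\le C\tau.\tag{A3}$$
On the sphere this is (A2).

In the Gaussian case, $z=Z+\omega y$ with $\omega=1-|Y|$. Since $\operatorname{Var}|Y|\le\tau$ and $\mathbb E|Y|^2=1$, we have $0\le\mathbb E\omega\le\tau$. Gaussian concentration then gives $\|\omega\|_{L^r}\le C_r\sqrt\tau$. Therefore
$$\mathbb Ez=(\mathbb E\omega)m+\mathbb E\omega Z+\mathbb E\omega^2y=O(\tau),$$
where (A1) bounds the middle term. Next expand $z^{\otimes2}$ and $z^{\otimes3}\otimes F$. A term containing both $Z$ and $\omega$ is $O(\tau)$, by (A1) with $X=Z$ and Hölder's inequality. A term without $Z$ contains $\omega^2$. The remaining terms are $\Gamma$ and the one in (A2). This proves (A3).

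Expand $(m+z)^{\otimes p}$ into words in $m$ and $z$. The words with at most two letters $z$ give the Taylor terms in the statement, with error at most $C\tau\big(p|m|^{p-1}+\binom p2|m|^{p-2}\big)$. Group the other words by the positions of their first three letters $z$. If the third is in position $l$, the later letters sum to $F=y^{\otimes(p-l)}$. By (A3), these words contribute at most
$$C\tau\sum_{l=3}^p\binom{l-1}2|m|^{l-3}.$$
The total error is at most $C\tau\min\{p,(1-|m|)^{-1}\}^3$. Cauchy–Schwarz over $p$ finishes the proof. ∎

**Lemma A3.** *Let $V\succ0$ with $|m|^2+\operatorname{tr}V/N=1$. Put $D=-\frac12\ln\det V\ge0$ and $Y\sim\mathcal N(m,V/N)$.*

*(i) The law of $Y/|Y|$ has divergence at most $D$ from $\mu$.*

*(ii) Let $B$ be the law of $Y$ conditioned on $|Y|=1$, which is an SBM with field. If $Q$ is a law on $\mathbb S$ with mean $m$ and covariance $V/N$, then*
$$\mathbb E_Q\ln\frac{dB}{d\mu}\ge(1-2/N)D-\ln(CN).$$

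*Proof.* The divergence of $\mathcal N(m,V/N)$ from $\mathcal N(0,{\rm Id}/N)$ equals $D$. Data processing gives (i).

On $\mathbb S$, the log-ratio of these two Gaussian densities is
$$D-\tfrac N2(y-m)^\top V^{-1}(y-m)+\tfrac N2,$$
whose $Q$-mean is $D$. The $\mu$-average of the ratio is $r(1)/r_0(1)$, where $r$ and $r_0$ are the densities of the squared norm under the two Gaussians. Stirling's formula gives $r_0(1)\ge c$.

Let $v_1,v_2$ be the two largest eigenvalues of $V$. In polar coordinates, the sum of the two corresponding squared coordinates of $Y$ has density at most $N/(2\sqrt{v_1v_2})$. The other eigen-coordinates are independent of these two, and $v_1v_2\ge(\det V)^{2/N}$. Hence $r(1)\le\frac N2e^{2D/N}$, which proves (ii). ∎

The Gibbs variational principle, with Lemmas A2 and A3(i), gives
$$\Psi_N(\theta)\ge\mathcal F_\theta(m,V)-C\|V\|_{\rm op}\|\theta\|/N.\tag{A4}$$
This holds for smooth $\xi$. It also holds for any $\xi$ when $|m|$ is bounded away from one.

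### A.3 Proof of Theorem 1

By (A4), $\Psi^{\rm G}_\varepsilon\le\Psi_N+C\varepsilon$.

Let $A$ be any set with $P_\theta(A)\ge e^{-\varepsilon N}$. Apply Lemma A1 to $P_\theta(\cdot\,|A)$ with $\tau=1/(\varepsilon N)$. The resulting $Q$ is carried by $A$ and satisfies $D_{\rm KL}(Q\|P_\theta)\le\frac52\varepsilon N$. Let $m$ and $V/N$ be its mean and covariance. Then $\|V\|_{\rm op}\le1/\varepsilon$, and $V\succ0$ because $Q\ll\mu$.

Take $B$ and $D$ from Lemma A3. Since $\ln(dP_\theta/d\mu)\le C\varepsilon^2N^2$, we have $D_{\rm KL}(Q\|\mu)\le C\varepsilon^2N^2$. Lemma A3(ii) then implies $D/N\le C\varepsilon N$. Now use the identity
$$N\Psi_N=N\,\mathbb E_Qf_\theta-D_{\rm KL}(Q\|B)-\mathbb E_Q\ln\frac{dB}{d\mu}+D_{\rm KL}(Q\|P_\theta).$$
As $\tau\|\theta\|\le\varepsilon$, Lemmas A2 and A3(ii) give
$$\Psi_N+\tfrac1ND_{\rm KL}(Q\|B)\le\mathcal F_\theta(m,V)+C\varepsilon\le\Psi^{\rm G}_\varepsilon+C\varepsilon\le\Psi_N+C'\varepsilon .$$
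This proves (a). It also shows that $D_{\rm KL}(Q\|B)\le C'\varepsilon N$.

For any $P'$, one has $\mathbb E_Q|\ln(dQ/dP')|\le D_{\rm KL}(Q\|P')+2$. By Markov's inequality there is $A'\subset A$ with $Q(A')\ge\frac12$ on which both $|\ln(dQ/dP_\theta)|$ and $|\ln(dQ/dB)|$ are at most $C\varepsilon N$. Consequently
$$P_\theta(A')\ge\tfrac12e^{-C\varepsilon N},\qquad|\ln(dP_\theta/dB)|\le2C\varepsilon N\ \text{ on }A'.$$
Start from $A=\mathbb S$, remove $A'$, and repeat until the remaining mass is below $e^{-\varepsilon N}$. This takes at most $2e^{C\varepsilon N}$ steps. Finally,
$$D_{\rm KL}(P_\theta\|\bar B)\le\ln(M+1)+C\varepsilon N+Ce^{-\varepsilon N}\varepsilon^2N^2\le C'\varepsilon N .$$
This proves (b).

For (c), write $N=3n$ and $y=(y^1,y^2,y^3)$, and let
$$f(y)=\delta n^{-1/2}\sum_{i,j,l}s_{ijl}\,y^1_iy^2_jy^3_l .$$
For random signs $s_{ijl}$, Hoeffding's inequality and a net show that this trilinear form is at most $C\delta$ on unit vectors with positive probability. Fix such signs. Then $\|\theta\|\le C\delta N$ and $|f(m)|\le C\delta|m|^3$. The Hessian $\nabla^2f(m)$ is traceless, with operator norm at most $C\delta|m|$.

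Put $d=\frac1N\operatorname{tr}|V-{\rm Id}|$. The inequality $v-1-\ln v\ge(\sqrt v-1)^2$ and Cauchy–Schwarz give $\frac1N\ln\det V\le-|m|^2-d^2/4$. Thus, for small $\delta$,
$$\mathcal F_\theta(m,V)\le C\delta(|m|^2+|m|d)-|m|^2/2-d^2/8\le0,$$
with equality at $(0,{\rm Id})$.

On the other hand, $f=a\cdot e$, where $e=y^3/|y^3|$ is uniform under $\mu$ and independent of the vector $a$. We have $|a|\le C\delta$ and
$$\mathbb E|a|^2=\frac{\delta^2n^3}{N(N+2)(N+4)} .$$
Use the standard bound $\ln\mathbb E\exp(te_1)\ge ct^2/n$, valid for $0\le t\le3n$, and then Jensen's inequality in $a$. This gives $\Psi_N\ge c\delta^2$. ∎

### A.4 Proof of Corollary 2

The function $f_\theta$ is $C\|\theta\|$-Lipschitz, and a cap of radius $r\le1$ has measure at least $(r/3)^N$. Integrating near the maximizer of $f_\theta$ with $r=1/(1+\|\theta\|)$ gives
$$L_N(\theta)\ge-C-\ln(1+\|\theta\|).$$
Along (1), we have $R_N(\theta(t))\le0$ and
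$$\|\theta(t)\|_K^2\le t\int_0^t\|\dot\theta\|_K^2\,ds=-tR_N(\theta(t)).$$
Also $R_N(\hat\theta)\le0$. In every case of the corollary, it follows that $\|\theta\|^2\le CK\ln(2K)$. This proves the first claim.

For $\gamma>0$, enlarge $C_0$ so that $R_N\ge1$ on the sphere $\|\theta\|=\varepsilon^2N$. The modified objective is convex, and it is within $C\varepsilon$ of $R_N$ on the enclosed ball. Its minimizer therefore lies in that ball, and $R_N(\tilde\theta)\le R_N(\hat\theta)+2C\varepsilon$.

Stationarity of $\hat\theta$ gives, for every $\theta$,
$$\tfrac1ND_{\rm KL}(P_{\hat\theta}\|P_\theta)=L_N(\theta)-L_N(\hat\theta)+\gamma\langle\hat\theta,\theta-\hat\theta\rangle_K.\tag{A5}$$
The right side is at most $R_N(\theta)-R_N(\hat\theta)$, which proves the second claim. ∎

## Appendix B. Large-$N$ limit of training

We prove matching lower and upper bounds for $L_N$, following the scheme of Mosco convergence [21]. Each argument uses only countably many limits in probability. By passing to almost surely convergent subsequences, we may treat these limits as deterministic.

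### B.1 Estimates on the data

By (2), $\sqrt N\,x$ is subgaussian and $x$ is $(C/N)$-regular. Thus (A2) gives
$$\|\mathbb Ex^{\otimes p}\|\le C/N\qquad\text{for all }p\ge3 .$$
The subgaussian covariance bound [20, §4.6] gives $\|S-\Sigma\|_{\rm op}\le C(\sqrt{N/K}+N/K)$ with probability tending to one. The sample mean $\bar x$ satisfies $K|\bar x|^2\to1$, since this quantity has mean one and variance $O(1/N)$.

**Lemma B1.** *For filters $a,b$ and $p\ge3$,*
$$\max_{k,l}\big|x_k[a]\cdot x_l[b]-\delta_{kl}\langle a,b\rangle\big|\to0,\qquad\frac1K\sum_{k,l}(x_k[a]\cdot x_l[b])^p\to\langle a,b\rangle^p .$$

*Proof.* Suppose first that $\alpha=\infty$. Then $B=(h_ah_b)(\Sigma)$ is deterministic. The first claim follows from (2), subgaussianity and a union bound.

For the second, let $H(x,x')=(x^\top Bx')^p$. The bounds above give
$$\mathbb EH=O(N^{-2}),\qquad\mathbb E[H\,|\,x]=O(N^{-1}),\qquad\mathbb EH^2=O(N^{-3}).$$
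Hence $\frac1K\sum_{k\ne l}H(x_k,x_l)$ has mean $O(K/N^2)$ and variance $O(K/N^2+N^{-3})$. Both tend to zero.

Now suppose $\alpha<\infty$. For $z<0$, let $G=(S-z)^{-1}$, and let $G_k$ be the same resolvent with sample $k$ removed. Then
$$Gx_k=\frac{G_kx_k}{1+\frac NKx_k^\top G_kx_k}.$$
By independence, (2) and the rank-one resolvent bound, we have uniformly in $k\ne l$
$$x_k^\top G_kx_l\to0,\qquad x_k^\top G_kx_k-\tfrac1N\operatorname{tr}\Sigma G\to0 .$$
So the off-diagonal entries $x_k^\top Gx_l$ vanish. The diagonal entries agree asymptotically with their average, which is $\frac1N\operatorname{tr}SG$.

This proves the first claim with $h_ah_b$ replaced by $(\lambda-z)^{-1}$, and hence by any continuous function. For a bounded, a.e. continuous $h$, choose continuous $h_1,h_2$ with $|h-h_1|\le h_2$ and $\int h_2\,d\rho$ small. Then use
$$|x_k^\top(h-h_1)(S)x_l|^2\le\big(x_k^\top h_2(S)x_k\big)\big(x_l^\top h_2(S)x_l\big).$$
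The second claim follows from the first, because $\sum_l(y\cdot x_l)^2\le C|y|^2$. ∎

For $\alpha<\infty$, the measures $h\mapsto\frac1N\operatorname{tr}h(S)\Sigma$ are dominated by a multiple of the spectral law of $S$. The resolvent computation shows that they converge to $\sigma\,d\rho$, where $\sigma$ is bounded and
$$\frac{d(z)}{1+d(z)/\alpha}=\int\frac{\lambda\,d\rho}{\lambda-z},\qquad d(z)=\int\frac{\sigma\,d\rho}{\lambda-z}\qquad(z<0).\tag{B1}$$

Lemma B1 implies $\|J_Nu\|_K\to\|u\|$ for elementary $u$. To control high degrees, let $y,y'$ be i.i.d. in the unit ball. Then
$$\|\mathbb Ey^{\otimes p}\|^2=\mathbb E(y\cdot y')^p\le\|\mathbb Ey^{\otimes4}\|^2\qquad(p\ge4).\tag{B2}$$
Since $\xi(1)<\infty$, the part of $\sum_k\phi(x_k)$ of degree at least three converges to $\varphi_*:=\varphi(\sqrt\lambda)$.

### B.2 Step functions

Choose finite partitions $\mathcal P_n$ of $[0,\lambda_+]$ into intervals of positive $\rho$-mass, with no cut point at an atom. Require that the mesh, meaning the largest diameter of a closed cell intersected with $\operatorname{supp}\rho$, tend to zero.

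Let $\mathcal A_n$ be the space of $\mathcal P_n$-step functions, required to vanish on the first cell if $0\in\operatorname{supp}\rho$. These are filters, with $h_a=a/\sqrt{\max(\lambda,\lambda_0)}$ for a small $\lambda_0>0$. The orthogonal projections $\Pi_n$ onto $\mathcal A_n$ tend strongly to the identity of $\mathcal A$.

Set $w^{(n)}=\mathbb E_\rho[w|\mathcal P_n]$ and $g^{(n)}(a)=g(\Pi_na)$. Let $\Psi^{(n)}$ be (3) restricted to *step states*, those with $v$ a $\mathcal P_n$-step function and $a_i\in\mathcal A_n$.

In any state, replace $a_i$ by $\Pi_na_i$ and $\bar v$ by $\mathbb E_\rho[\bar v|\mathcal P_n]$. The new $v$ is at least $\mathbb E_\rho[v|\mathcal P_n]$, so $\int\ln v\,d\rho$ does not decrease. It follows that
$$\Psi^{(n)}(w,g)=\Psi(w^{(n)},g^{(n)})\le\Psi(w,g),\qquad\Psi^{(n)}(w,g)\to\Psi(w,g).\tag{B3}$$
The limit uses the lower semicontinuity of (3). Also $|\sum_ig(a_i)|\le\sqrt{\zeta(1)}\,\|g\|$ for every state, so $\Psi$ and $L$ are Lipschitz in $g$.

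### B.3 Lower bound

Write $\theta_N\rightharpoonup u$ if $\|\theta_N\|_K$ is bounded and $\langle\theta_N,J_Nu'\rangle_K\to\langle u,u'\rangle$ for elementary $u'$. Because $J_N$ is asymptotically isometric, bounded sequences have weakly convergent subsequences, and norms are weakly lower semicontinuous.

**Lemma B2.** *For large $N$ and all $\theta$, $L_N(\theta)\ge-C-C\|\theta\|_K$. If $\theta_N\rightharpoonup u$, then $\liminf L_N(\theta_N)\ge L(u)$.*

*Proof.* Put $W=\sqrt2\,\theta_2$.

*Step 1: a priori bounds.* Apply (A4) with $m=\bar x$. If $\alpha<\infty$, take $V=(1-|\bar x|^2)\,{\rm Id}$. Since $\|V-S\|_F/N\le C/\sqrt K$, this gives the first claim.

If $\alpha=\infty$, take $V=S-N\bar x\bar x^\top+B$, with $B$ traceless and $\|B\|_{\rm op}\le c$. This gives
$$L_N(\theta)\ge\tfrac1{2N}\operatorname{tr}WB-C-C\|\theta\|_K,$$
and the first claim is the case $B=0$.

For the second claim, pass to a subsequence realizing the lower limit, which we may assume finite. When $\alpha=\infty$, subtract a multiple of the identity to make $W$ traceless. This changes neither $L_N$ nor $u$. Optimizing over $B$ then yields $\operatorname{tr}|W|\le CN$. When $\alpha<\infty$, we already have $\|W\|_F\le C\sqrt N$.

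*Step 2: trial Gaussians.* Fix a step state. Draw distinct indices $k_1,\dots,k_j$ uniformly at random, and let $\mathbb E$ denote the average over them. Set
$$m=\bar x+\sum_i\big(x_{k_i}[a_i]-h_{a_i}(T)\bar x\big),\qquad V=c_{\mathbf k}\,v(T),$$
where the scalar $c_{\mathbf k}$ enforces $|m|^2+\operatorname{tr}V/N=1$. By Lemma B1, uniformly in the indices, $|m|^2\to\sum_i\|a_i\|^2<1$ and $c_{\mathbf k}\to1$.

We average (A4) over the indices. Its error is $O(\sqrt K/N)=o(1)$. The entropy term tends to $\frac12\int\ln v\,d\rho$. We treat the energy degree by degree.

In degree one, $\mathbb Em=\bar x$, so the contribution cancels the data term.

In degree two, replace the indices by independent ones, which changes their law by $O(1/K)$ in total variation. This shows that
$$N\,\mathbb Emm^\top=\sum_ih_{a_i}(T)Sh_{a_i}(T)$$
up to an error $O(N/K)$ in trace norm. Hence $\mathbb E(Nmm^\top+V)-\bar v(T)$ is $o(\sqrt N)$ in Frobenius norm if $\alpha<\infty$, and $o(1)$ in operator norm if $\alpha=\infty$. By Step 1, the contribution to $L_N$ is
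$$\tfrac1{2N}\operatorname{tr}W(\bar v(T)-S)+o(1).$$

In degree $p\ge3$, we use $\|\mathbb Emm^\top\|_{\rm op}\le C/N$. By (A1), the averaged Hessian term pairs $\sqrt{\xi_p}\,\theta_p$ with a tensor of norm at most
$$p^2\,\|v(T)/N\|_F\,\|\mathbb Ec_{\mathbf k}m^{\otimes(p-2)}\|\le Cp^2(\max|m|)^{p-3}/N\le C'/N .$$
It is therefore negligible.

With independent indices, $m$ is the sum of the independent vectors $x_{k_i}[a_i]$ and a fixed vector of length $O(K^{-1/2})$. By (A1), every moment tensor of each summand has norm $O_p(N^{-1/2})$. Every mixed term of $\mathbb Em^{\otimes p}$ is a product of at least two such tensors. Thus
$$\mathbb Em^{\otimes p}=\sum_i\frac1K\sum_kx_k[a_i]^{\otimes p}+O_p(1/N),$$
and the same holds for distinct indices. Since $1/N=o(K^{-1/2})$, and (B2) controls the tail in $p$, these degrees contribute $\sum_ig(a_i)-g(\sqrt\lambda)+o(1)$.

*Step 3: conclusion.* If $\alpha<\infty$, the degree-two term converges to $\frac12\int w(\bar v-\lambda)\,d\rho$. Take the supremum over step states and use (B3).

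If $\alpha=\infty$, fix $n$. Along a subsequence, the averages of $W$ over the spectral subspaces of the cells converge to a step function $w$. The trace-norm bound and the absence of outliers give
$$\tfrac1N\operatorname{tr}WS=\int\lambda w\,d\rho+O({\rm mesh})+o(1).$$
By (B3), the lower limit is at least $L(w,g^{(n)})-o_n(1)$, hence at least $L(g^{(n)})-o_n(1)$. Here $o_n(1)$ tends to zero as $n\to\infty$. The Lipschitz continuity of $L$ finishes the proof. ∎

### B.4 Upper bound

**Lemma B3.** *If $L(u)<\infty$ and $\epsilon>0$, there are $u'$ with $\|u-u'\|\le\epsilon$ and parameters $\theta'_N\to u'$ such that $\limsup L_N(\theta'_N)\le L(u)+\epsilon$.*

*Proof.* If $\alpha=\infty$, first choose a nearly optimal $w$. By (B3) and Lipschitz continuity, we may assume that $w$ is a step function and that $g$ is a polynomial on $\mathcal A_n$ with all terms of degree at least three.

Take $\theta_N'=J_N(w,g)$. If $\alpha=\infty$, subtract from its components of degree at least three their expectation over the data. This correction has $\|\cdot\|_K$-norm $O(\sqrt K/N)$. The data term converges by Lemma B1. It remains to prove $\limsup\Psi_N(\theta'_N)\le\Psi(w,g)$.

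Let $(e_s)$ be the orthonormal basis of $\mathcal A_n$ made of normalized indicators of cells, and put
$$t_k(y)=\sum_s(y\cdot x_k[e_s])\,e_s .$$
Before centering, the energy function is $\frac12y^\top w(T)y+\sum_kg(t_k(y))$.

Fix a small $\delta>0$ and let $\mathcal I(y)=\{k:\|t_k(y)\|>\delta\}$. By Lemma B1, any bounded number of the vectors $x_k[e_s]$ are asymptotically orthonormal. Hence, for all $y$,
$$|\mathcal I(y)|\le2/\delta^2,\qquad\sum_{k\in\mathcal I(y)}\|t_k(y)\|^2\le2 .$$
Write $f_{\theta'_N}=F+r$, where
$$F(y)=\tfrac12y^\top w(T)y+\sum_{k\in\mathcal I(y)}g(t_k(y)).$$
Then $|F|\le C$, with $C$ independent of $\delta$.

*Large overlaps.* There are polynomially many possible sets $\mathcal I$, so it suffices to treat one. Orthonormalize the vectors $x_k[e_s]$, $k\in\mathcal I$, within each spectral subspace. This changes the exponent by $o(N)$.

For each cell, of mass $\rho_s$, consider the component of $y$ in its spectral subspace orthogonal to these vectors. Write its squared length as $\rho_sv_s$. Under $\mu$, these squared lengths and the remaining squared length have a Dirichlet law, with parameters $N\rho_s/2+o(N)$ and $O(1)$. By Stirling's formula, the large-deviation rate of $v$ is $-\frac12\sum_s\rho_s\ln v_s$.

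The function $v$ and the coordinates along the orthonormalized vectors form a step state. Its energy is $\frac12\int w\bar v\,d\rho+\sum_ig(a_i)$. Laplace's method therefore gives
$$\frac1N\ln\int e^{NF}d\mu\le\Psi(w,g)+o(1).$$

*Small overlaps.* We claim that, with probability tending to one,
$$\int e^{cNr/\delta}d\mu\le e^{CN},\tag{B4}$$
where $c,C>0$ do not depend on $\delta$. If $\alpha<\infty$, this follows from $|r|\le C\delta\sum_k\|t_k\|^2\le C'\delta$.

If $\alpha=\infty$, set $X_k=g(t_k)\mathbf 1_{\|t_k\|\le\delta}$. For fixed $y$ these variables are i.i.d., and $\sqrt N\|t_k\|$ is subgaussian. In particular $r=\sum_k(X_k-\mathbb EX_k)+o(1)$, uniformly in $y$. Moreover,
$$|X_k|\le C\min\{\delta\|t_k\|^2,\|t_k\|^3\}.$$
For $\vartheta=cN/\delta$ with $c$ small, it follows that
$$\ln\mathbb Ee^{\vartheta(X_k-\mathbb EX_k)}\le\vartheta^2\,\mathbb E\big[X_k^2e^{\vartheta|X_k|}\big]\le C\vartheta^2N^{-3}.$$
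The sum over $k$ is $O(K/(\delta^2N))=o(N)$. Fubini's theorem and Markov's inequality give (B4).

Finally, apply Hölder's inequality with exponent $c/\delta$ on $e^{Nr}$, and use $|F|\le C$. This yields $\Psi_N(\theta'_N)\le\Psi(w,g)+C\delta+o(1)$. Let $\delta\to0$. ∎

### B.5 Proof of Theorem 3

**Equilibrium.** By the first claim of Lemma B2, $\|\hat\theta\|_K$ is bounded. Lemmas B2 and B3 show that any weak limit minimizes $L+\frac\gamma2\|\cdot\|^2$, and that the minimum values converge. Each of the two terms is lower semicontinuous, so each converges separately. Weak convergence together with convergence of norms gives $\hat\theta\to\hat u$.

Stationarity reads $K\,\mathbb E_{P_{\hat\theta}}\phi=\sum_k\phi(x_k)-\gamma\hat\theta$. Pairing its degree-$p$ component with $\frac1K\sum_kx_k^{\otimes p}$ gives (4).

**Dynamics.** Suppose $\theta^0_N\to u^0$ and $\Delta>0$. The same argument applies to $R_N(\theta)+\|\theta-\theta^0_N\|_K^2/(2\Delta)$. By induction, any fixed number of implicit Euler steps converges to its limiting counterpart.

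We use the following estimate [22, Theorem 4.0.4]. Let $R$ be a lower semicontinuous convex functional on a Hilbert space, with $R(0)<\infty$. Its gradient flow from $0$ and its $n$-th implicit Euler iterate $u^n$, with step $\Delta=t/n$, satisfy
$$\|u(t)-u^n\|^2\le\Delta\Big(R(0)-\min_u\Big\{R(u)+\frac{\|u\|^2}{2\Delta}\Big\}\Big).$$
For $\Delta\le1$, the bracket is bounded uniformly in $N$ by Lemma B2. It is also bounded for the limiting functional. Letting $N\to\infty$ and then $n\to\infty$ proves (b).

**Losses.** Lemma B2 gives $\liminf L_N(\theta(t))\ge L(u(t))$. The speed of a convex gradient flow is nonincreasing, so $t\|\dot\theta(t)\|_K^2\le-R_N(\theta(t))\le C$. By convexity,
$$R_N(\theta(t))\le R_N(\theta')+C_t\|\theta(t)-\theta'\|_K .$$
Taking $\theta'$ from Lemma B3 gives the matching upper bound.

The test loss exceeds the training loss by $\frac1K\sum_kf_\theta(x_k)-\mathbb E_xf_\theta(x)$. Degree one contributes $o(1)$, since $|\theta_1|=o(\sqrt K)$. Degrees at least three contribute $g(\sqrt\lambda)+o(1)$, by Section B.1.

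Degree two contributes $\frac1{2N}\operatorname{tr}W(S-\Sigma)$. For $\alpha<\infty$, approximate $W$ in Frobenius norm by functions of $S$ and use (B1). For $\alpha=\infty$, this term vanishes, because $\|W\|_F=o(\sqrt K)$ and $\mathbb E\|S-\Sigma\|_F^2\le N^2/K$. This proves (5). ∎

## Appendix C. Phase diagram

### C.1 Stability of the single SBM

Let $w_0=\ell-1/v_0$. At $(w_0,0)$, the value of a state in (3) is $\frac12\int(\ln v_0+w_0v_0)\,d\rho$ minus the cost
$$\mathcal C=\frac12\int\Big(\frac{\bar v}{v_0}-1-\ln\frac v{v_0}\Big)d\rho\ge0 .$$
Put $q_i=\langle a_i,\sqrt\lambda\rangle$, $q=(\sum_iq_i^2)^{1/2}<1$ and $v_\kappa=v_0/(1+\kappa v_0)$. Add the zero term $\frac\kappa2(\int\bar v\,d\rho-1)$ to $\mathcal C$. Minimize pointwise in $v$, and use the Cauchy–Schwarz bound
$$\int\frac{a_i^2}{v_\kappa}\,d\rho\ge\frac{q_i^2}{\int\lambda v_\kappa\,d\rho}.$$
This gives $\mathcal C\ge I(q)$.

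For each $q\in(0,1)$, equality holds for the state
$$v=v_\kappa,\qquad a_1=q\sqrt\lambda\,v_\kappa\Big/\int\lambda v_\kappa\,d\rho,\tag{C1}$$
with $\kappa$ chosen so that $\int\bar v\,d\rho=1$. Such a $\kappa$ exists, since this integral exceeds one at $\kappa=0$ and tends to $q^2$ as $\kappa\to\infty$.

Define the convex Lipschitz functional
$$\Lambda(g)=\inf_w\Big\{\Psi(w,g)-\frac12\int\lambda w\,d\rho+\frac\gamma{4\alpha}\int w^2d\rho\Big\}.$$
Bound $\Psi$ below using the state $(v_0)$, with $j=0$. By (6), the resulting expression is minimized at $w_0$, and the bound is an equality at $(w_0,0)$. Hence $\Lambda(g)\ge\Lambda(0)$ for all $g$, and $w_0$ attains $\Lambda(0)$.

We claim that, for $b\ge0$,
$$\Lambda(b\varphi_*)=\Lambda(0)\iff b\le b_c.\tag{C2}$$

If $b\le b_c$, every state satisfies
$$b\sum_i\zeta(q_i)\le b\,\zeta(q)\le I(q)\le\mathcal C .$$
Thus $\Psi(w_0,b\varphi_*)=\Psi(w_0,0)$, which gives one direction.

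If $b>b_c$, choose $q$ with $b\zeta(q)>I(q)$, and let $\bar v_1$ be the total variance $\bar v$ of (C1). Average the value of (C1), with a small weight $\epsilon$, and the value of the state $v=(v_0-\epsilon\bar v_1)/(1-\epsilon)$, $j=0$, with weight $1-\epsilon$. Uniformly in $w$,
$$\Psi(w,b\varphi_*)\ge\frac12\int(\ln v_0+wv_0)\,d\rho+\epsilon\big(b\zeta(q)-I(q)\big)-O(\epsilon^2).$$
Hence $\Lambda(b\varphi_*)>\Lambda(0)$, proving (C2).

### C.2 Proof of Theorem 4

Let $\psi=\varphi_*-\gamma\hat g$. Optimality of $\hat u$ means that $\psi\in\partial\Lambda(\hat g)$. Define
$$\mathcal B(u)=L(u)-L(\hat u)+\gamma\langle\hat u,u-\hat u\rangle\ge0,\qquad u^b=(w_0,b\varphi_*).$$
Apply Theorem 3 to both $\xi$ and $t^2/2$. By (A5),
$$\tfrac1ND_{\rm KL}(P_{\hat\theta}\|P_{\rm SBM})\to\mathcal B(u^0).$$
For $0\le b\le b_c$, Section C.1 and $\|\varphi_*\|^2=\zeta(1)$ give
$$L(u^b)=L(u^0)-b\,\zeta(1),\qquad\mathcal B(u^0)=\mathcal B(u^b)+b\langle\psi,\varphi_*\rangle.\tag{C3}$$

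**Case $\gamma b_c\ge1$.** By (C2), $\varphi_*/\gamma$ minimizes $\Lambda$. Hence $\hat u=u^{1/\gamma}$ and $\psi=0$. Now (C3) gives $\mathcal B(u^0)=0$. The claims about the losses follow from (C3) and (5). Finally, $M_4=0$ in (4), so $\max_k|y\cdot x_k|\to0$.

**Case $\gamma b_c<1$.** Here $\psi\ne0$, since otherwise $\varphi_*/\gamma$ would minimize $\Lambda$. As $0\in\partial\Lambda(0)$, monotonicity of the subdifferential gives $\langle\psi,\hat g\rangle\ge0$. Equivalently,
$$\langle\psi,\varphi_*\rangle\ge\|\psi\|^2>0 .$$
Since $b_c>0$, as shown below, (C3) yields $\mathcal B(u^0)\ge b_c\|\psi\|^2>0$.

For every $g'\in\mathcal G$,
$$\langle\psi,g'\rangle\le\Lambda(\hat g+g')-\Lambda(\hat g)\le\sup_{\rm states}\sum_ig'(a_i).$$
Given $\delta>0$, choose $A$ such that $\zeta(q)-Aq^6\le\delta q^2$ on $[-1,1]$. Take $g'(a)=\zeta(q)-Aq^6$ with $q=\langle a,\sqrt\lambda\rangle$. This gives $\langle\psi,\varphi_*\rangle\le AM_6+\delta$. Taking $\delta$ small shows that $M_6>0$.

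Now choose $\delta>0$ with $\delta^2M_4\le M_6/2$. By near-orthogonality of the data, for every $y\in\mathbb S$,
$$\sum_k(y\cdot x_k)^6\le\delta^2\sum_k(y\cdot x_k)^4+2\cdot\mathbf 1\Big\{\max_k|y\cdot x_k|>\delta\Big\}.$$
Taking expectations and using (4),
$$P_{\hat\theta}\Big(\max_k|y\cdot x_k|>\delta\Big)\ge M_6/4-o(1).$$

**Both phases occur.** It suffices to bound $b_c$ above and below, uniformly in $\gamma$. Taking $\kappa=0$ in (7) gives $b_c\ge1/(2\zeta(1)\lambda_+)$.

By (6), $v_0$ is increasing and 1-Lipschitz. Thus $v_0\le1+\lambda_+$, and Chebyshev's association inequality gives $\int\lambda v_0\,d\rho\ge1$. It follows that $\int\sqrt{\lambda v_0}\,d\rho\ge c>0$.

Consider the state with $a_1=\frac12\sqrt{v_0}\,\mathbf 1_{\lambda>0}$ and $v=v_0-a_1^2$. It has $q\ge c/2$ and cost at most $\frac12\ln\frac43$. Therefore
$$b_c\le\frac{\ln(4/3)}{2\,\zeta(c/2)},$$
which completes the proof. ∎
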